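\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp H\"older Exponents for Stable Matrix Recovery\\ at the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

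\begin{abstract}
A matrix in a constraint set with covering numbers $O(\rho^{-d})$ can be recovered stably from $m>d$ unstructured or rank-1 random measurements. For symmetric rank-1 measurements, the guarantee of Li, Lee, and Bresler requires $m>2d$ and gives the H\"older exponent $1-2d/m$. We show that $m>d$ measurements suffice, and we determine the best exponent for single point stability. For symmetric $n\times n$ matrices it is $(1-d/m)^2$ if $m<n$, and $1-d/m$ if $n\leq m<n(n+1)/2$. We then treat measurement matrices drawn from any smooth family that is nondegenerate of order $k$. Again $m>d$ suffices, with exponent $\bigl(1+\frac{d}{m-d}2^{(k-1)m/(m-d)}\bigr)^{-1}$. When $m-d$ is an integer dividing $m$, this exponent is optimal for $k=2$, and for each larger $k$ it is asymptotically optimal as $m/(m-d)\to\infty$.
\end{abstract}

\section{Introduction}

Many inverse problems ask for a structured matrix given a few of its inner products with known measurement matrices. The application dictates the form of these matrices. They have the form $ab^T$ in lifted bilinear problems, and the form $aa^T$ in phase retrieval and covariance sketching. When a signal is sampled at random locations or frequencies, they lie on a curve or a surface.

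For low-rank matrices, convex programs are stable with $O(nr)$ symmetric rank-1 measurements \cite{Chen2015,Kueng2017,Huang2026}. Without noise, and for constraint sets with an algebraic or analytic description, dimension counting gives sample complexities with no unspecified constant \cite{Sontag2002,Balan2006,Rong2021,Amir2023,Alberti2026}.

A separate line of work assumes only that the constraint set has small Minkowski dimension $d$. Uniqueness was studied for rank-1 measurements by Riegler et al.\ \cite{Riegler2015}, for phaseless measurements of vectors by Riegler and Taub\"ock \cite{Tauboeck2015}, and for point samples of smooth functions by Kukavica and Robinson \cite{Kukavica2004}. Li, Lee, and Bresler \cite{LLB} proved that $m>d$ unstructured or rank-1 measurements give stable recovery, with H\"older exponent $1-d/m$. This exponent goes back to Hunt and Kaloshin \cite{Hunt1999}. Riegler et al.\ \cite{Riegler2023} later obtained it almost surely for rank-1 measurements, and Bara\'nski et al.\ \cite{BGS} showed that it is sharp for unstructured ones.

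These stability proofs take a union bound at the scale of the noise $\delta$. To reach $m>d$, they need a measurement to have size at most $\delta$ with probability roughly $O(\delta)$. For $a^TXa$ this probability can be of order $\sqrt{\delta}$, and accordingly \cite[Theorem 4.9]{LLB} requires $m>2d$. We know of no later improvement of that theorem for general constraint sets.

We let the scale of the union bound depend on the way in which the measurements are small. Our contributions are as follows: (i) we halve the sample complexity for symmetric rank-1 measurements to the optimal $m>d$, and improve the rate of decay of the failure probability for every $m$ (Theorem \ref{thm:sym}); (ii) we find the exact H\"older exponent for this model (Theorem \ref{thm:exact}); (iii) we prove stability from $m>d$ measurements for all nondegenerate smooth families, which include every concrete distribution treated in \cite{LLB}, and we show that the exponent can be exponentially small in $m/(m-d)$ but no smaller (Theorems \ref{thm:smooth} and \ref{thm:converse}).

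Several tools are borrowed. The union bound at a fixed scale is that of \cite{Riegler2015,LLB}. The Borel--Cantelli argument follows \cite{Hunt1999}, and counterexamples made of nets on shrinking spheres appear in \cite{BGS}. Nondegeneracy of finite order, and the idea of separating cases by the size of a derivative, come from Diophantine approximation on manifolds \cite{KM1998,BKM2001}.

\section{Problem Statement}

\subsection{Notations}
We write $\ip{A}{X}=\operatorname{trace}(A^TX)$ and $[m]=\{1,\dots,m\}$. The Frobenius norm is $\norm{\cdot}_\rmF$, and its closed unit ball is $\calB$. The Euclidean and spectral norms are $\norm{\cdot}_2$, and $\sigma_2(X)$ is the second largest singular value. The unit ball of $\bbR^n$ is $\calB_n$, with volume $V_n$. For an event not known to be measurable, $\bbP$ means outer probability.

\subsection{Matrix Recovery}
An unknown matrix $X_0$ in a constraint set $\Omega_\calX\subset\bbR^{n_1\times n_2}$ is observed through $y=\calA(X_0)+e$, where $\calA(X)=(\ip{A_j}{X})_{j\in[m]}$. Let $\Omega_\calB=\Omega_\calX\cap\calB$. As in \cite{LLB}, there are three cases, each with its set $E_i$ of possible recovery errors:
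\begin{enumerate}
\item Recovery of a single point $X_0\in\Omega_\calB$, with $E_1=\Omega_\calB-X_0$.
\item Uniform recovery on $\Omega_\calB$, with $E_2=\Omega_\calB-\Omega_\calB$.
\item Uniform recovery on a cone $\Omega_\calX\neq\{0\}$, with $E_3=\Omega_\calX-\Omega_\calX$.
\end{enumerate}

\subsection{Stability}
Errors are measured in a norm $\norm{\cdot}_\calX$, either $\norm{\cdot}_\rmF$ or $\norm{\cdot}_2$.
\begin{definition}
Recovery in case $i$ is \textbf{stable at level $(\delta,\varepsilon)$} if no $X\in E_i$ has both $\norm{\calA(X)}_2\leq\delta$ and $\norm{X}_\calX>\varepsilon$. The probability that this fails is $P_i$. For $\alpha>0$, the operator $\calA$ is \textbf{$\alpha$-H\"older stable} on a set $E$ if there is $c<\infty$ such that $\norm{X}_\calX\leq c\norm{\calA(X)}_2^{\alpha}$ for all $X\in E$.
\end{definition}
The first notion is that of \cite{LLB}. The second does not depend on the norm, and it bounds the error of constrained least squares by $c(2\norm{e}_2)^\alpha$ at all noise levels at once. On a bounded set, it implies the same property for each smaller exponent.

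\section{Covering Numbers}
Let $N_\Omega(\rho)$ be the least number of Frobenius balls of radius $\rho$ that cover $\Omega$. In case $i$ we assume the following.
\begin{enumerate}
\item[(B1)] There are $C_i,d_i>0$ such that $N_{E_i}(\rho)\leq C_i\rho^{-d_i}$ for $0<\rho\leq1$. For $i=3$, the set $E_3$ is replaced here by $E_3\cap\calB$.
\end{enumerate}
This is assumption (A1) of \cite{LLB}, with $C_i$ enlarged so that the bound holds up to $\rho=1$. The two propositions of this section are proved in Appendix \ref{app:cover}.

\subsection{Bounds for Sets of Directions}
\begin{definition}
The direction set of $E$ is $S(E)=\{X/\norm{X}_\calX: X\in E,\ X\neq0\}$. A set is $(\Lambda,d)$-coverable if, for each $0<\rho\leq1$, it is a union of at most $\Lambda\rho^{-d}$ sets of $\norm{\cdot}_\calX$-diameter at most $\rho$.
\end{definition}
Every subset of a $(\Lambda,d)$-coverable set has a $\rho$-net made of at most $\Lambda\rho^{-d}$ of its own points.

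\begin{proposition}\label{pro:dir}~
\begin{enumerate}
\item Under (B1) with $i\in\{1,2\}$, the set $S(\{X\in E_i:\norm{X}_\calX>\varepsilon\})$ is $(C_i(4/\varepsilon)^{d_i},d_i)$-coverable for $0<\varepsilon\leq1$.
\item Under (B1) with $i=3$, the set $S(E_3)$ is $(\Lambda,d_3-1)$-coverable for some $\Lambda$.
\item If $\Omega_\calX$ is a semialgebraic cone, then $S(\Omega_\calX-X_0)$ is $(\Lambda,\dim\Omega_\calX)$-coverable for some $\Lambda$, and (B1) holds with $d_3=\dim E_3$.
\end{enumerate}
\end{proposition}

\subsection{Constraint Sets with Poor Stability}
Our converse results use the following construction.
\begin{proposition}\label{pro:hard}
Let $d,\mu,c_0,c_1,C>0$. Suppose that, for a sequence of values $h\to0$, there are sets $S_h\subset\{X:c_0\leq\norm{X}_\rmF\leq c_1\}$ with
\begin{equation}\label{eq:hard}
N_{S_h}(\rho)\leq Ch^{-\mu}\rho^{-d},\qquad h\leq\rho\leq1.
\end{equation}
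Then there is a compact set $\Omega\subset\calB$, made of $0$ and positive multiples of members of the sets $S_h$, with two properties. First, $N_\Omega(\rho)\leq(C+2)\rho^{-d}$ for $0<\rho\leq1$. Second, an operator $\calA$ whose null space meets every $S_h$ is not $\alpha$-H\"older stable on $\Omega$ for any $\alpha>\mu/(\mu+d)$.
\end{proposition}

\section{Main Results}

\subsection{Symmetric Rank-1 Measurement Matrices}
We make the following assumption on the measurements.
\begin{enumerate}
\item[(B2)] The matrices in $\Omega_\calX$ are symmetric of size $n\geq2$, and $A_j=a_ja_j^T$ for i.i.d.\ copies $a_j$ of a random vector $a$. There are $R,K>0$ such that, for each two-dimensional subspace $W$ and each Borel set $Z\subset\calB_n$,
\[
\bbP[a/R\in Z]\leq K\sup_{y\perp W}\operatorname{area}\bigl(Z\cap(y+W)\bigr).
\]
We put $\theta=\bbP[\norm{a}_2>R]$.
\end{enumerate}
This takes the place of the small-ball assumption (A4) of \cite{LLB}. It is more restrictive, but by Fubini's theorem it holds whenever $a$ has a bounded density on $R\calB_n$. In particular, it holds for both distributions for which (A4) is verified in \cite{LLB}. For $0\leq d<m$, let
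\[
\mu_\sym(d)=\frac{(m-d)^2}{2m-d}.
\]

\begin{theorem}\label{thm:sym}
Assume (B1) with $i\in\{1,2\}$ and (B2), and measure errors in the spectral norm. If $m>d_i$, $0<\varepsilon\leq1$, and $0<\delta\leq R^2\varepsilon$, then
\begin{equation}\label{eq:sym}
P_i\leq 2C_i\left(13K\Bigl(1+\ln\frac{R^2\varepsilon}{\delta}\Bigr)\right)^m\left(\frac{4}{\varepsilon}\right)^{d_i}\left(\frac{\delta}{R^2\varepsilon}\right)^{\mu_\sym(d_i)}+m\theta.
\end{equation}
\end{theorem}

The main term in \cite[Theorem 4.9]{LLB} is a constant times $\varepsilon^{-d}(\delta/\varepsilon)^{m/2-d}$, with $d=d_i$. Our power of $\delta/\varepsilon$ exceeds $m/2-d$ by $md/(4m-2d)$, and it is positive for all $m>d$. In an underdetermined problem, the condition $m>d_1$ cannot be weakened. Indeed, the unit sphere of an $(m+1)$-dimensional subspace, together with $X_0=0$, satisfies (B1) with $d_1=m$, and this sphere meets the null space of every $\calA$.

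\begin{corollary}\label{cor:dist}
If $a$ is uniform on $R\calB_n$, then \eqref{eq:sym} holds with $K=n/(2\pi)$ and $\theta=0$. If $a$ has i.i.d.\ $N(0,\sigma^2)$ entries, then for each $u>1$ it holds with $R^2=un\sigma^2$, $K=un/(2\pi)$, and $\theta\leq e^{-n(u-1-\ln u)/2}$.
\end{corollary}

Next we identify the best H\"older exponent. Only $m<n(n+1)/2$ is of interest, since for larger $m$ almost every $\calA$ is injective on all symmetric matrices.

\begin{theorem}\label{thm:exact}
Let $0<d<m<n(n+1)/2$ and $A_j=a_ja_j^T$, and put
\[
\alpha_\sym=\begin{cases}(1-d/m)^2,& m<n,\\ 1-d/m,& m\geq n.\end{cases}
\]
\begin{enumerate}
\item Suppose a set of symmetric matrices satisfies (B1) with $i\in\{1,2\}$ and $d_i=d$. Then, for Lebesgue almost every $(a_1,\dots,a_m)$, the operator $\calA$ is $\alpha$-H\"older stable on $E_i$ for all $\alpha<\alpha_\sym$.
\item There is a compact set of symmetric matrices, containing $X_0=0$ and satisfying (B1) with $d_1=d$, such that no choice of $a_1,\dots,a_m$ makes $\calA$ $\alpha$-H\"older stable on $E_1$ with $\alpha>\alpha_\sym$. If $m<n$, its matrices have rank at most two.
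\end{enumerate}
\end{theorem}

Thus symmetry costs no additional measurements, but it squares the H\"older exponent when the vectors $a_j$ are too few to span $\bbR^n$. Note that $\mu_\sym(d)/(\mu_\sym(d)+d)=(1-d/m)^2$. By Lemma \ref{lem:bc} below, part 2 therefore also shows that the power $\mu_\sym(d_1)$ in \eqref{eq:sym} cannot be increased when $m<n$.

\subsection{Smooth Families of Measurement Matrices}
Let $Q=[0,1]^p$, and let $k\geq1$ be an integer.
\begin{enumerate}
\item[(B3)] The measurement matrices are $A_j=\Phi_j(a_j)$, where $\Phi_j$ is $C^\infty$ near $Q$. The vectors $a_j\in\bbR^p$ are independent, have densities at most $K$ on $Q$, and satisfy $\bbP[a_j\notin Q]\leq\theta$. The family has \emph{order $k$} on $E_i$: for some $\kappa>0$,
\begin{equation}\label{eq:order}
\max_{|\beta|\leq k}\left|\ip{\partial^\beta\Phi_j(a)}{X}\right|\geq\kappa\norm{X}_\rmF\qquad\text{for all } X\in E_i,\ a\in Q,\ j\in[m].
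\end{equation}
\end{enumerate}
Any other cube reduces to $Q$ by an affine change of variables. Unstructured matrices have order $1$. The family $ab^T$ has order $2$, and so does $aa^T$ on symmetric matrices. For $0\leq d<m$, let
\[
\mu_k(d)=(m-d)\,2^{-\frac{(k-1)m}{m-d}},\qquad
\alpha_k(d)=\frac{\mu_k(d)}{\mu_k(d)+d}=\left(1+\frac{d}{m-d}\,2^{\frac{(k-1)m}{m-d}}\right)^{-1}.
\]

\begin{theorem}\label{thm:smooth}
Assume (B1) with $i\in\{1,2\}$ and (B3), and measure errors in the Frobenius norm. If $m>d_i$ and $0<\mu<\mu_k(d_i)$, then
\begin{equation}\label{eq:smooth}
P_i\leq C\,C_i\,\varepsilon^{-d_i}(\delta/\varepsilon)^{\mu}+m\theta,\qquad 0<\delta\leq\varepsilon\leq1,
\end{equation}
where $C$ depends only on the maps $\Phi_j$ and on $K,\kappa,k,m,d_i,\mu$. For polynomial maps $\Phi_j$ one may take $\mu=\mu_k(d_i)$, after multiplying the first term by $(1+\ln(\varepsilon/\delta))^{m(k-1)}$. For almost every $(a_1,\dots,a_m)\in Q^m$, the operator $\calA$ is $\alpha$-H\"older stable on $E_i$ for all $\alpha<\alpha_k(d_i)$.
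\end{theorem}

For unstructured matrices this returns the rate $\delta^{m-d_i}/\varepsilon^m$ of \cite[Theorem 4.1]{LLB}. For order $k$, the small-ball probability can be as large as $\delta^{1/k}$, so a union bound at the noise scale would need $m>kd_i$. For analytic families, finite order is automatic.

\begin{corollary}\label{cor:analytic}
Let $A_j=\Phi(a_j)$, where $\Phi$ is real analytic on a connected open set $U\subset\bbR^p$. Assume (B1) with $i\in\{1,2\}$ and $m>d_i$, and suppose the linear span of $\Phi(U)$ contains $E_i$. There is $k$, depending only on $\Phi$, such that for almost every $(a_1,\dots,a_m)\in U^m$, the operator $\calA$ is $\alpha$-H\"older stable on $E_i$ for all $\alpha<\alpha_k(d_i)$.
\end{corollary}

The exponential factor in $\alpha_k$ cannot be avoided, even for samples of a univariate polynomial.

\begin{theorem}\label{thm:converse}
Let $k\geq2$ and $0<d<m$ be integers such that $G=m/(m-d)$ is an integer and $\xi=(k-2)G2^{-G}<1$. Let $A_j=(1,t_j,\dots,t_j^{mk})^T$, with $t_j$ i.i.d.\ uniform on $[0,1]$. For each $0<\eta<1$ there is a compact set $\Omega_\calX\subset\bbR^{mk+1}$ containing $X_0=0$, for which (B1) holds with $d_1=d$ and (B3) holds with order $k$ on $E_1$, and for which the following is true with probability at least $1-\eta$. The operator $\calA$ is not $\alpha$-H\"older stable on $E_1$ for any
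\[
\alpha>\left(1+(1-\xi)\frac{d}{m-d}\,2^{(k-1)G}\right)^{-1}.
\]
\end{theorem}

For $k=2$ this threshold equals $\alpha_2(d)$. For example, the best exponent valid for all families of order $2$ with $m=d+1$ is exactly $1/(1+d\,2^{d+1})$. For fixed $k>2$, the ratio of the threshold to $\alpha_k(d)$ tends to $1$ as $G\to\infty$.

\subsection{Conic Constraint Sets}
On a cone the error is linear in the noise, and one measurement fewer is enough.
\begin{corollary}\label{cor:cone}
Assume (B2), or (B3) on $E_3$. Let $(E,d)=(E_3,d_3-1)$ under (B1), or let $(E,d)=(\Omega_\calX-X_0,\dim\Omega_\calX)$ for a semialgebraic cone. Suppose $m>d$, and let $\mu>0$ be less than $\mu_\sym(d)$ under (B2), or less than $\mu_k(d)$ under (B3). Then there is $C$ such that, for all $h>0$,
\[
\bbP\bigl[\exists X\in E\setminus\{0\}:\ \norm{\calA(X)}_2\leq h\norm{X}_\calX\bigr]\leq Ch^\mu+m\theta.
\]
\end{corollary}

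Table \ref{tab:sc} applies this to the symmetric constraint sets of \cite{LLB}. For these algebraic sets, uniqueness at the listed sample sizes also follows from known dimension counts \cite{Sontag2002,Balan2006,Rong2021}. The corollary adds a tail bound, with an explicit power, for the noise amplification.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{Single point}&\multicolumn{2}{c}{Uniform on $\Omega_\calX$}\\
$\Omega_\calX$ & \cite{LLB} & Corollary \ref{cor:cone} & \cite{LLB} & Corollary \ref{cor:cone}\\
\hline
$t$-dimensional subspace & $m>2t$ & $m\geq t$ & $m>2t$ & $m\geq t$\\
$s$-sparse & $m>2s$ & $m>s$ & $m>4s$ & $m\geq2s$\\
rank $r\leq n/2$ & $m>2nr$ & $m>nr-\binom r2$ & $m>4nr$ & $m\geq2nr-\binom{2r}2$\\
rank $r$, $s$ nonzero rows & $m>2sr$ & $m>sr-\binom r2$ & $m>8sr$ & $m\geq2sr-2\binom r2$\\
\hline
\end{tabular}
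\caption{Sufficient numbers of symmetric rank-1 measurements.}
\label{tab:sc}
\end{table}

\section{Proofs of Main Results}

The following standard lemma turns probability bounds into H\"older estimates.
\begin{lemma}\label{lem:bc}
Let $E\subset2\calB$, let $\calG$ be an event, and let $C,d,\mu,h_0>0$. Suppose that
\[
\bbP\bigl[\calG,\ \exists X\in E:\norm{X}_\calX>\varepsilon,\ \norm{\calA(X)}_2\leq h\varepsilon\bigr]\leq C\varepsilon^{-d}h^\mu
\]
for $0<\varepsilon\leq1$ and $0<h\leq h_0$. Then, almost surely on $\calG$, the operator $\calA$ is $\alpha$-H\"older stable on $E$ for all $\alpha<\mu/(\mu+d)$.
\end{lemma}
\begin{proof}
It is enough to treat each rational $\alpha$. Take $\varepsilon=2^{-l}$ and $h=\varepsilon^{1/\alpha-1}$. Since $\mu(1/\alpha-1)>d$, the bounds are summable in $l$. By the Borel--Cantelli lemma, almost surely on $\calG$ there is $l_0\geq0$ such that, for $l\geq l_0$ and $X\in E$, the inequality $\norm{X}_\calX>2^{-l}$ implies $\norm{\calA(X)}_2^\alpha>2^{-l}$. Given $X\neq0$, take the least $l\geq l_0$ with $\norm{X}_\calX>2^{-l}$. Then $\norm{X}_\calX\leq2^{l_0+1}2^{-l}\leq2^{l_0+1}\norm{\calA(X)}_2^\alpha$.
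\end{proof}

\subsection{Proof for Symmetric Rank-1 Measurement Matrices}

Dividing $a_j$ by $R$, we may assume $R=1$. Let $\calG$ be the event that $\norm{a_j}_2\leq1$ for all $j$. Call $X$ \emph{$h$-small} if $|a_j^TXa_j|\leq h$ for all $j$. Matrices close to rank one have a poor small-ball estimate. For them, however, a small value of $a^TXa$ forces the whole vector $Xa$ to be small, and a much coarser net detects this.

\begin{lemma}\label{lem:sym}
Let $S$ be a set of symmetric matrices of spectral norm one that is $(\Lambda,d)$-coverable in that norm, with $0\leq d<m$. Let $0<h\leq1$, $\sqrt h\leq\tau\leq1$, and $K_h=13K(1+\ln(1/h))$. Then
\begin{align}
\bbP[\calG,\ \text{some $X\in S$ with $\sigma_2(X)\leq\tau^2$ is $h$-small}]&\leq\Lambda(12K)^m\tau^{m-d},\label{eq:coarse}\\
\bbP[\calG,\ \text{some $X\in S$ with $\sigma_2(X)>\tau^2$ is $h$-small}]&\leq\Lambda K_h^m\,h^{m-d}\tau^{-m},\label{eq:fine}\\
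\bbP[\calG,\ \text{some $X\in S$ is $h$-small}]&\leq2\Lambda K_h^m\,h^{\mu_\sym(d)}.\label{eq:both}
\end{align}
\end{lemma}
\begin{proof}
We work on $\calG$. Let $X\in S$ be $h$-small with $\sigma_2(X)\leq\tau^2$. Write $X=\pm xx^T+Y$, where $\norm{x}_2=1$, $Yx=0$, and $\norm{Y}_2\leq\tau^2$. For each $j$,
\begin{equation}\label{eq:eig}
(x^Ta_j)^2\leq h+\tau^2\leq2\tau^2,
\end{equation}
and so $\norm{Xa_j}_2^2=(x^Ta_j)^2+\norm{Ya_j}_2^2\leq3\tau^2$. Fix a $\tau$-net of $S$ with at most $\Lambda\tau^{-d}$ points. For each net point $X'$, fix a unit eigenvector $x'$ with eigenvalue $\pm1$. If $\norm{X-X'}_2\leq\tau$, then
\[
|x'^Ta_j|\leq\norm{X'a_j}_2\leq(\sqrt3+1)\tau\leq3\tau\qquad\text{for all }j.
\]
By Lemma \ref{lem:conic} and independence, this has probability at most $(12K\tau)^m$ for each $X'$. A union bound gives \eqref{eq:coarse}.

Next, fix an $h$-net of $\{X\in S:\sigma_2(X)>\tau^2\}$ made of at most $\Lambda h^{-d}$ of its own points. If this set contains an $h$-small matrix, then some net point is $2h$-small. By Lemma \ref{lem:conic}, for one net point and one measurement the probability is at most
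\[
4K\,\frac{h}{\tau}\Bigl(\pi+\ln\frac1h\Bigr)\leq K_h\,\frac h\tau.
\]
Independence and a union bound give \eqref{eq:fine}. Finally, choose
\begin{equation}\label{eq:tau}
\tau=h^{\frac{m-d}{2m-d}}\in[\sqrt h,1],\qquad\text{so that}\qquad\tau^{m-d}=h^{m-d}\tau^{-m}=h^{\mu_\sym(d)}.
\end{equation}
Adding \eqref{eq:coarse} and \eqref{eq:fine} gives \eqref{eq:both}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
If stability fails, the direction set in Proposition \ref{pro:dir}(1) contains a matrix that is $h$-small for the rescaled vectors, with $h=\delta/(R^2\varepsilon)$. Apply \eqref{eq:both} with $\Lambda=C_i(4/\varepsilon)^{d_i}$, and add $\bbP[\calG^c]\leq m\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
In the uniform case, integration over $y\in W^\perp\cap\calB_n$ gives $K=V_{n-2}/V_n=n/(2\pi)$. In the Gaussian case, the projections of $a/R$ onto $W$ and $W^\perp$ are independent, and the first has density at most $R^2/(2\pi\sigma^2)$. The estimate of $\theta$ is the Chernoff bound for a chi-squared variable.
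\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, part 1]
H\"older stability is unchanged by a common rescaling of the vectors. So it suffices to prove it almost surely for $a_j$ i.i.d.\ uniform on $\calB_n$. By Theorem \ref{thm:sym}, Lemma \ref{lem:bc} applies with any $\mu<\mu_\sym(d)$. This gives all $\alpha<(1-d/m)^2$.

Now let $m\geq n$. For $0<\tau\leq1$, let $\calG_\tau$ be the event that $\sum_j(x^Ta_j)^2>2m\tau^2$ for all unit vectors $x$. By \eqref{eq:eig}, the event in \eqref{eq:coarse} is disjoint from $\calG_\tau$ when $h\leq\tau^2$. By \eqref{eq:fine} and Proposition \ref{pro:dir}(1), Lemma \ref{lem:bc} then applies on $\calG_\tau$ with $h_0=\tau^2$ and any $\mu<m-d$. This gives all $\alpha<1-d/m$. The vectors $a_j$ span $\bbR^n$ almost surely, so almost surely one of the events $\calG_{1/l}$, $l=1,2,\dots$, occurs.
\end{proof}

In the converse proofs, constants in $O(\cdot)$ depend only on $m,n,k$. The ambient dimension is fixed, so changing a radius by a constant factor changes a covering number by at most a constant factor.

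\begin{proof}[Proof of Theorem \ref{thm:exact}, part 2]
We apply Proposition \ref{pro:hard} and take $\Omega_\calX=\Omega$, so that $E_1=\Omega$. For $m\geq n$ we use, in essence, the example of \cite{BGS}. Let each $S_h$ be the unit sphere of one fixed $(m+1)$-dimensional space of symmetric matrices. It meets every null space, and its covering numbers $O(\rho^{-m})$ satisfy \eqref{eq:hard} with $\mu=m-d$.

For $m<n$, let $\Sigma$ be the unit sphere of an $(m+1)$-dimensional subspace of $\bbR^n$. Define $\tau$ by \eqref{eq:tau}, with $h$ so small that $\tau\leq1/2$. Let $\calN\subset\Sigma$ be a $\tau$-net with $O(\tau^{-m})$ points, and put
\[
S_h=\bigl\{xx^T-(x-z)(x-z)^T:\ x\in\calN,\ z\in\Sigma,\ \norm{x-z}_2\leq\tau\bigr\}.
\]
These matrices have rank at most two and Frobenius norm in $[3/4,5/4]$. Given any $a_1,\dots,a_m$, choose $z\in\Sigma$ orthogonal to all of them, and $x\in\calN$ within $\tau$ of $z$. Then $(a_j^Tx)^2-(a_j^T(x-z))^2=0$ for all $j$, so $S_h$ meets the null space of $\calA$.

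We claim that
\[
N_{S_h}(\rho)=\begin{cases}O(\rho^{-m}),&\tau\leq\rho\leq1,\\ O(\tau^{-m}),&\tau^2\leq\rho\leq\tau,\\ O(\tau^m\rho^{-m}),&h\leq\rho\leq\tau^2.\end{cases}
\]
The first two bounds hold because each matrix in $S_h$ is within $\tau^2$ of $xx^T$ for some $x\in\calN$, and $x\mapsto xx^T$ is $2$-Lipschitz on $\Sigma$. For the third, fix $x$. The admissible $z$ form a cap of radius $\tau$, which is covered by $O((\tau^2/\rho)^m)$ balls of radius $\rho/\tau$. On this cap the matrix is a $2\tau$-Lipschitz function of $z$. Summing over $x\in\calN$ proves the claim.

By \eqref{eq:tau}, $\rho^dN_{S_h}(\rho)=O(\tau^{d-m}+\tau^mh^{d-m})=O(h^{-\mu_\sym(d)})$ in all three ranges. This is \eqref{eq:hard} with $\mu=\mu_\sym(d)$, for which $\mu/(\mu+d)=(1-d/m)^2$.
\end{proof}

\subsection{Proof for Smooth Families of Measurement Matrices}

For a general family, different measurements may degenerate at different scales. We record these scales, and find one scale at which the measurements together outweigh the size of the net. A \emph{profile} is a list of integers $0=s_0\leq s_1\leq\dots\leq s_k=L$, where $L\geq1$. Its \emph{cost} is the function
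\[
c(s)=\max_{\ell\in[k]}\bigl(\min\{s,s_\ell\}-s_{\ell-1}\bigr),\qquad s\in[0,L].
\]

\begin{lemma}\label{lem:scale}
Let $0\leq d<m$. For any $m$ profiles with the same $L$ and with costs $c_1,\dots,c_m$, there is $s\in[0,L]$ such that $\sum_jc_j(s)-ds\geq\mu_k(d)L$.
\end{lemma}
\begin{proof}
A cost is continuous and piecewise linear with slopes $0$ and $1$, and $0\leq c(s)\leq s$. On $[s_\ell,s_{\ell+1}]$ it equals $\max\{c(s_\ell),s-s_\ell\}$. Since $c(s_\ell)\leq s_\ell$, its slope there is $1$ when $s>2s_\ell$. Hence the slope is $0$ only within the at most $k-1$ intervals $[s_\ell,2s_\ell]$ with $\ell<k$ and $s_\ell>0$. The integral of $1/s$ over each such interval is $\ln2$. So $D(s)=\sum_j(s-c_j(s))$ is nonnegative, vanishes near $0$, and satisfies
\[
\int_0^L\frac{D'(s)}{s}\,\rmd s\leq m(k-1)\ln2.
\]
Let $\omega=m-d$, and let $\lambda$ be the maximum over $[0,L]$ of $\sum_jc_j(s)-ds=\omega s-D(s)$. Then $0<\lambda\leq\omega L$ and $D(s)\geq\omega s-\lambda$. Integration by parts gives
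\[
\int_0^L\frac{D'(s)}{s}\,\rmd s=\frac{D(L)}{L}+\int_0^L\frac{D(s)}{s^2}\,\rmd s\geq\omega-\frac\lambda L+\int_{\lambda/\omega}^L\frac{\omega s-\lambda}{s^2}\,\rmd s=\omega\ln\frac{\omega L}{\lambda}.
\]
Comparing the two displays yields $\lambda\geq\omega L\,2^{-(k-1)m/\omega}=\mu_k(d)L$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $S$ be a set of matrices of Frobenius norm one that is $(\Lambda,d)$-coverable in that norm, with $0\leq d<m$. Assume (B3) with $S$ in place of $E_i$. For $0<\mu<\mu_k(d)$ and $0<h\leq1$,
\begin{equation}\label{eq:core}
\bbP\Bigl[a_1,\dots,a_m\in Q,\ \exists X\in S:\max_j|\ip{A_j}{X}|\leq h\Bigr]\leq C\Lambda h^\mu,
\end{equation}
where $C$ depends only on the maps $\Phi_j$ and on $K,\kappa,k,m,d,\mu$. For polynomial maps, $h^\mu$ may be replaced by $h^{\mu_k(d)}(1+\ln(1/h))^{m(k-1)}$.
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$, so that $\Lambda\geq1$ and the claim is trivial for $h$ bounded away from zero. After rescaling the maps and changing $C$, we may take $\kappa=1$ and $h=2^{-L}$ for an integer $L\geq1$. Fix an integer $J\geq2$. Let $B\geq1$ and $H\geq0$ bound $\norm{\partial^\beta\Phi_j}_\rmF$ and $\norm{\partial_v^J\partial^\beta\Phi_j}_\rmF$ on $Q$, respectively, for all $j\in[m]$, $|\beta|\leq k$, and $v\in[p]$.

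\emph{Step 1: profiles.} Suppose $X\in S$, $a\in Q$, and $|\ip{\Phi_j(a)}{X}|\leq2^{-L}$. For $0\leq\ell\leq k$, define
\[
M_\ell=\max_{|\beta|\leq k-\ell}\left|\ip{\partial^\beta\Phi_j(a)}{X}\right|,\qquad s_\ell=\max\bigl(\{0\}\cup\{s\in[L]:M_\ell\leq2^{-s}\}\bigr).
\]
The $M_\ell$ are nonincreasing, $M_0\geq1$ by \eqref{eq:order}, and $M_k\leq2^{-L}$. So $(s_\ell)$ is a profile, which we call the profile of $(j,X,a)$. If $s_{\ell-1}<s_\ell$, then
\[
M_\ell\leq2^{-s_\ell}\leq2^{-s_{\ell-1}-1}<M_{\ell-1}.
\]
In that case the maximum defining $M_{\ell-1}$ is attained at order exactly $k-\ell+1$. Hence there are $\beta$ with $|\beta|=k-\ell$ and $v\in[p]$ such that
\begin{equation}\label{eq:gap}
\left|\ip{\partial^\beta\Phi_j(a)}{X}\right|\leq2^{-s_\ell},\qquad\left|\ip{\partial_v\partial^\beta\Phi_j(a)}{X}\right|>2^{-s_{\ell-1}-1}.
\end{equation}

\emph{Step 2: one measurement.} Fix $j$, a profile with cost $c$, a scale $s\in[0,L]$, and $X'\in S$. Let $Z$ be the set of $a\in Q$ such that $(j,X,a)$ has this profile for some $X\in S$ with $\norm{X-X'}_\rmF\leq2^{-s}$. We claim that $Z$ lies in a Borel set $Z'$ with
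\begin{equation}\label{eq:one}
\bbP[a_j\in Z']\leq C'\Gamma\,2^{-c(s)},\qquad\Gamma=1+(H2^L)^{1/(J-1)},
\end{equation}
where $C'$ depends only on $B,J,K,k,p$.

If $2^{c(s)}\leq8B$, take $Z'=Q$. Otherwise choose $\ell$ with $c(s)=u-s_{\ell-1}$, where $u=\min\{s,s_\ell\}$. Since $c(s)>0$, we have $s_{\ell-1}<s_\ell$. For $a\in Z$, take $\beta$ and $v$ from \eqref{eq:gap}, and let $f=\ip{\partial^\beta\Phi_j}{X'}$. Then
\begin{align*}
|f(a)|&\leq2^{-s_\ell}+B2^{-s}\leq2B\,2^{-u}=:\rho,\\
|\partial_vf(a)|&\geq2^{-s_{\ell-1}}\bigl(\tfrac12-B2^{-c(s)}\bigr)\geq\tfrac14\,2^{-s_{\ell-1}}=:g.
\end{align*}
Here $\rho/g=8B2^{-c(s)}<1$ and $2/\rho\leq2^L$. Let $Z'$ be the union, over the finitely many pairs $(\beta,v)$, of the sets $\{a\in Q:|f(a)|\leq\rho,\ |\partial_vf(a)|\geq g\}$. Apply Lemma \ref{lem:sublevel} on each line parallel to the $v$th axis. By Fubini's theorem, each of these sets has measure at most $8J\Gamma\rho/g$. This proves \eqref{eq:one}.

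\emph{Step 3: union bound.} There are at most $(L+1)^{m(k-1)}$ tuples of $m$ profiles. For each tuple, fix a scale $s$ given by Lemma \ref{lem:scale}, and a $2^{-s}$-net of $S$ with at most $\Lambda2^{ds}$ points. These choices are deterministic. If the event in \eqref{eq:core} occurs, then for some tuple and some point $X'$ of its net, every $a_j$ lies in the corresponding set $Z'$. By independence, the probability for one tuple is at most
\[
\Lambda2^{ds}\prod_{j=1}^mC'\Gamma\,2^{-c_j(s)}\leq\Lambda(C'\Gamma)^m2^{-\mu_k(d)L}.
\]
The total is at most $\Lambda(C'\Gamma)^m(L+1)^{m(k-1)}2^{-\mu_k(d)L}$. This gives \eqref{eq:core} once $J$ is chosen with $m/(J-1)<\mu_k(d)-\mu$. For polynomial maps, choose $J$ larger than their degrees, so that $H=0$ and $\Gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Apply Lemma \ref{lem:smooth} to the direction set in Proposition \ref{pro:dir}(1), with $h=\delta/\varepsilon$. Adding $m\theta$ for the event that some $a_j\notin Q$ gives \eqref{eq:smooth} and its polynomial version. For the last assertion, take $a_j$ uniform on $Q$, apply Lemma \ref{lem:bc}, and let $\mu$ increase to $\mu_k(d_i)$.
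\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
Let $V$ be the span of $\Phi(U)$, and fix $a_0\in U$. All derivatives of $\Phi$ take values in $V$. If $X\in V$ is orthogonal to every $\partial^\beta\Phi(a_0)$, then $\ip{\Phi}{X}$ vanishes on $U$ by analyticity, so $X=0$. Hence the derivatives of order at most $k$ at $a_0$ span $V$, for some $k\geq1$.

The determinant of the quadratic form $X\mapsto\sum_{|\beta|\leq k}\ip{\partial^\beta\Phi(a)}{X}^2$ on $V$ is analytic in $a$ and nonzero at $a_0$. It is therefore nonzero on an open set of full measure in $U$. Write this set as a countable union of closed cubes. By compactness, \eqref{eq:order} holds on each cube for all $X\in V$. Apply Theorem \ref{thm:smooth} to each $m$-tuple of cubes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Identify a polynomial $F$ with its coefficient vector, so that $\calA(F)=(F(t_j))_{j\in[m]}$. Let $\omega=m-d$, so that $m=\omega G$ and $G\geq2$. Define integers
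\[
\gamma_q=0\ \ (q\leq0),\qquad\gamma_1=1,\qquad\gamma_q=2\gamma_{q-1}-\gamma_{q-G}\ \ (q\geq2).
\]
Since $\gamma_q-\gamma_{q-1}=\gamma_{q-1}-\gamma_{q-G}$ for $q\geq2$, induction gives $\gamma_0<\gamma_1<\gamma_2<\cdots$. Put $T=2\gamma_{(k-1)G}$. The numbers $x_q=2^{1-q}\gamma_q$ equal $1$ for $q\in[G]$, and satisfy $x_q=x_{q-1}-2^{-G}x_{q-G}$ for $q>G$. Hence $0\leq x_q\leq1$ and $x_{(k-1)G}\geq1-\xi$, that is,
\begin{equation}\label{eq:T}
T\geq(1-\xi)2^{(k-1)G}.
\end{equation}

Split $[m]$ into $G$ groups of size $\omega$. For $j$ in group $g\in[G]$, apply Lemma \ref{lem:poly} with $\nu_\ell=\gamma_{g+(\ell-1)G}$ for $0\leq\ell<k$, and with $b$ the reciprocal of a large integer. Denote the resulting polynomials and function by $F_{j,t}$ and $e_j$. The flat intervals of $e_j$ are $[\gamma_{q-G}+\gamma_q,2\gamma_q]$, where $q=g+(\ell-1)G$ and $\ell\in[k-1]$. Such an interval is $[1,2]$ if $q=1$, and $[2\gamma_{q-1},2\gamma_q]$ otherwise. So the flat intervals of the $G$ groups tile $[1,T]$, and
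\begin{equation}\label{eq:tile}
\sum_{j=1}^me_j(s)=ms-\omega\max\{s-1,0\}\leq ds+\omega,\qquad0\leq s\leq T.
\end{equation}

Call $(t_1,\dots,t_m)$ \emph{separated} if its entries differ pairwise by at least $\eta/m^2$. Put $h=b^T$ and
\[
S_h=\Bigl\{\prod_{j=1}^mF_{j,t_j}:\ (t_1,\dots,t_m)\in[0,1)^m\text{ is separated}\Bigr\}.
\]
These polynomials are monic with bounded coefficients. Multiplication is Lipschitz on bounded sets, so \eqref{eq:tile} gives $N_{S_h}(b^s)=O(b^{-\omega-ds})$ for $0\leq s\leq T$. This is \eqref{eq:hard} with $\mu=\omega/T$. The random sample points are separated with probability at least $1-\eta$, and then the null space of $\calA$ meets every $S_h$.

It remains to check \eqref{eq:order}. The polynomials $\prod_j(x-t_j)^k$, for separated tuples in $[0,1]^m$, form a compact set, and none has a zero of order greater than $k$. So for some $\kappa_0>0$ they all satisfy $\max_{0\leq v\leq k}|F^{(v)}(x)|\geq2\kappa_0$ on $[0,1]$. Each member of $S_h$ is within $O(b)$ of one of them, and satisfies this bound with $\kappa_0$ if $b$ is small. We use only such $b$. Since \eqref{eq:order} is homogeneous in $X$, it holds on the set $\Omega_\calX=\Omega$ given by Proposition \ref{pro:hard}. That proposition excludes every $\alpha>(1+dT/\omega)^{-1}$, and \eqref{eq:T} completes the proof.
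\end{proof}

\subsection{Proof for Conic Constraint Sets}
\begin{proof}[Proof of Corollary \ref{cor:cone}]
Since $E_3$ contains a ray, $d_3\geq1$, and so $d\geq0$. By Proposition \ref{pro:dir}(2) or (3), the set $S(E)$ is $(\Lambda,d)$-coverable. For small $h$, apply \eqref{eq:both} with $h/R^2$ in place of $h$, or apply \eqref{eq:core}, and add $m\theta$. Logarithmic factors are absorbed because $\mu$ is strictly below the stated value. For other $h$, enlarge $C$.

For Table \ref{tab:sc}, recall that the symmetric $n\times n$ matrices of rank at most $r$ form a set of dimension $nr-\binom r2$. In the first three rows, $E_3$ lies in the same subspace, the $2s$-sparse matrices, and the matrices of rank at most $2r$, respectively. In the last row we use $\dim E_3\leq2\dim\Omega_\calX$. The single point entry in the first row follows from the uniform one.
\end{proof}

\section{Conclusions}
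Stable recovery from $m>d$ measurements holds for symmetric rank-1 matrices and for every nondegenerate smooth family. The structure of the measurements shows up in the H\"older exponent, which we determined exactly for single point recovery from symmetric rank-1 measurements. Our guarantees cover uniform recovery as well, but our converses do not, and we do not know whether $(1-d_2/m)^2$ is optimal there when $m<n$. The exact exponent for families of order $k\geq3$ also remains open.

\appendix
\section{Proofs of Covering Number Bounds}\label{app:cover}

\begin{proof}[Proof of Proposition \ref{pro:dir}]
(1) Cover $E_i$ by at most $C_i(4/(\varepsilon\rho))^{d_i}$ balls of radius $\varepsilon\rho/4$. If $X$ and $Y$ lie in one ball and both have $\norm{\cdot}_\calX$-norm greater than $\varepsilon$, then
\[
\norm{\frac{X}{\norm{X}_\calX}-\frac{Y}{\norm{Y}_\calX}}_\calX\leq\frac{2\norm{X-Y}_\rmF}{\norm{X}_\calX}\leq\rho.
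\]

(2) Let $S'$ be the set of matrices of Frobenius norm one in $E_3$, and let $\calN$ be a maximal $\rho$-separated subset of $S'$. Consider the matrices $(1+l\rho)X/2$, for $X\in\calN$ and integers $0\leq l\leq1/\rho$. They lie in $E_3\cap\calB$ and are $\rho/2$-separated. A ball of radius $\rho/5$ contains at most one of them, so $|\calN|/\rho\leq C_3(5/\rho)^{d_3}$. Hence $N_{S'}(\rho)\leq5^{d_3}C_3\rho^{-(d_3-1)}$. Now apply the argument of (1) to $S'$ with $\varepsilon=1/(2\sqrt{n_1})$.

(3) We use two standard facts. A semialgebraic map does not increase dimension, and a bounded semialgebraic set of dimension at most $D$ has covering numbers $O(\rho^{-D})$ for $0<\rho\leq1$ \cite[Chapters 4 and 5]{YC2004}. Applied to $E_3\cap\calB$, the second fact gives the claim about $d_3$. Together they show that the image of $\Omega_\calX\setminus\{X_0\}$ under $X\mapsto(X-X_0)/\norm{X-X_0}_\rmF$ has covering numbers $O(\rho^{-\dim\Omega_\calX})$. Conclude as in (2).
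\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:hard}]
Shrinking all the sets by a common factor, we may assume $c_1\leq1$. By \eqref{eq:hard} at $\rho=h$, there is a $2h$-net $\calN_h\subset S_h$ with at most $Ch^{-\mu-d}$ points. Thus $\calN_h$ satisfies the bound in \eqref{eq:hard} for all $0<\rho\leq1$. Choose $1\geq h_1>h_2>\cdots$ from the given sequence, tending to zero so fast that $\varepsilon_l=h_l^{\mu/d}$ satisfies $\sum_{l'<l}|\calN_{h_{l'}}|\leq\varepsilon_l^{-d}$. The set
\[
\Omega=\{0\}\cup\bigcup_{l\geq1}\varepsilon_l\,\calN_{h_l}
\]
is compact. For $\rho\geq\varepsilon_1$, one ball covers it. For $\varepsilon_{l+1}\leq\rho<\varepsilon_l$, one ball covers $0$ and all layers after the $l$th. The earlier layers have at most $\varepsilon_l^{-d}\leq\rho^{-d}$ points. The $l$th layer needs at most $Ch_l^{-\mu}(\rho/\varepsilon_l)^{-d}=C\rho^{-d}$ balls. This proves the first property.

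If the null space of $\calA$ meets $S_{h_l}$, then some $X_l\in\varepsilon_l\calN_{h_l}$ satisfies
\[
\norm{X_l}_\rmF\geq c_0\varepsilon_l,\qquad\norm{\calA(X_l)}_2\leq2\norm{\calA}h_l\varepsilon_l=2\norm{\calA}\varepsilon_l^{(\mu+d)/\mu},
\]
where $\norm{\calA}$ is the operator norm. Letting $l\to\infty$ proves the second property.
\end{proof}

The next lemma gives polynomials that vanish at $t$ exactly, but whose covering numbers stop growing over prescribed ranges of scales.

\begin{lemma}\label{lem:poly}
Let $0=\nu_0<\nu_1<\dots<\nu_{k-1}$ be integers, and let $1/b\geq2$ be an integer. Let $e$ be the continuous function on $[0,\infty)$ with $e(0)=0$ that has slope $0$ on the intervals $[\nu_{\ell-1}+\nu_\ell,2\nu_\ell]$, $\ell\in[k-1]$, and slope $1$ elsewhere. There are monic polynomials $F_t$ of degree $k$, for $t\in[0,1)$, such that
\[
F_t(t)=0,\qquad F_t(x)=(x-t)^k+O(b),\qquad N_{\{F_t:\,t\in[0,1)\}}(b^s)=O(b^{-e(s)})\quad\text{for all }s\geq0.
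\]
Distances are between coefficient vectors, and the constants depend only on $k$.
\end{lemma}
\begin{proof}
Let $z_\ell=b^{\nu_\ell}\lfloor tb^{-\nu_\ell}\rfloor$ for $0\leq\ell<k$, and let $z_k=t$ and $\nu_k=\infty$. Each $z_\ell$ determines the preceding ones, and $0\leq z_{\ell+1}-z_\ell<b^{\nu_\ell}$. Define
\[
f_1(x)=(x-z_1)^k,\qquad f_{\ell+1}(x)=f_\ell(x)-\sum_{v=0}^{k-\ell-1}\frac{f_\ell^{(v)}(z_{\ell+1})}{v!}(x-z_{\ell+1})^v\quad(\ell\in[k-1]),
\]
and put $F_t=f_k$. By induction, $f_\ell$ is monic of degree $k$, has coefficients $O(1)$, depends only on $z_\ell$, and vanishes to order at least $k-\ell+1$ at $z_\ell$. In particular, $F_t(t)=0$.

Each derivative $f_\ell^{(v)}$ in the sum vanishes to order at least two at $z_\ell$. This has two consequences. First, $f_{\ell+1}=f_\ell+O(b^{2\nu_\ell})$, so that $F_t=f_1+O(b^2)=(x-t)^k+O(b)$. Second, for fixed $z_\ell$, the formula for $f_{\ell+1}$ is $O(b^{\nu_\ell})$-Lipschitz in $z_{\ell+1}\in[z_\ell,z_\ell+b^{\nu_\ell}]$. Hence $f_{\ell+1}$ lies on a curve of length $O(b^{2\nu_\ell})$ determined by $z_\ell$. This last statement is also true for $\ell=0$.

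Let $2\nu_{\ell-1}\leq s\leq2\nu_\ell$, with $\ell\in[k]$. Then $F_t=f_\ell+O(b^s)$, so it suffices to cover the possible $f_\ell$. If $\ell<k$, there are at most $b^{-\nu_\ell}$ of them. In all cases they lie on $b^{-\nu_{\ell-1}}$ curves of length $O(b^{2\nu_{\ell-1}})$, and so are covered by $O(b^{\nu_{\ell-1}-s})$ balls of radius $b^s$. On this range of $s$ we have $e(s)=\min\{\nu_\ell,s-\nu_{\ell-1}\}$, which proves the covering bound.
\end{proof}

\section{Proofs of Concentration of Measure Inequalities}

\begin{lemma}\label{lem:conic}
Assume (B2) with $R=1$. For a unit vector $x$ and $t>0$,
\[
\bbP[\norm{a}_2\leq1,\ |x^Ta|\leq t]\leq4Kt.
\]
For a symmetric $X$ with $\norm{X}_2=1$ and $\sigma_2(X)>0$, and for $0<t\leq2$,
\[
\bbP[\norm{a}_2\leq1,\ |a^TXa|\leq t]\leq\frac{2Kt}{\sqrt{\sigma_2(X)}}\Bigl(\pi+\ln\frac2t\Bigr).
\]
\end{lemma}
\begin{proof}
For the first bound, take a plane $W$ containing $x$. A strip of width $2t$ meets a unit disk in area at most $4t$.

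For the second, let $w=\sqrt{\sigma_2(X)}\leq1$. Replacing $X$ by $-X$ if necessary, there are orthonormal eigenvectors with eigenvalues $1$ and $\pm w^2$. Let $W$ be their span. On a plane $y+W$ with $y\perp W$, the quadratic form is $z_1^2\pm w^2z_2^2+y^TXy$, and $\norm{a}_2\leq1$ implies $z_1^2+z_2^2\leq1$.

With the plus sign, the section lies in an elliptic annulus or disk of area at most $2\pi t/w$. With the minus sign, substitute $u=z_1+wz_2$ and $v=z_1-wz_2$. The Jacobian is $2w$, both $|u|$ and $|v|$ are at most $\sqrt2$, and the condition becomes $|uv+y^TXy|\leq t$. As in \cite[Lemma B.3]{LLB}, we integrate in $v$ first. The area is at most
\[
\frac1{2w}\int_{-\sqrt2}^{\sqrt2}\min\Bigl\{\frac{2t}{|u|},2\sqrt2\Bigr\}\,\rmd u=\frac{2t}{w}\Bigl(1+\ln\frac2t\Bigr).
\]
In both cases (B2) gives the claim.
\end{proof}

\begin{lemma}\label{lem:sublevel}
Let $J\geq2$, let $f\in C^J[0,1]$ satisfy $|f^{(J)}|\leq H$, and let $0<\rho\leq g$. Then the set $\{t\in[0,1]:|f(t)|\leq\rho,\ |f'(t)|\geq g\}$ has measure at most
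\[
8J\bigl(1+(2H/\rho)^{1/(J-1)}\bigr)\frac{\rho}{g}.
\]
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $I=1+\lfloor(2H/\rho)^{1/(J-1)}\rfloor$ equal intervals, so that $HI^{-(J-1)}\leq\rho/2$. On one interval, let $q$ be the Taylor polynomial of $f$ of degree $J-1$ at the left endpoint. There $|f-q|\leq\rho/2$ and $|f'-q'|\leq\rho/2\leq g/2$. So the part of our set in this interval lies in $\{|q|\leq2\rho,\ |q'|\geq g/2\}$. The polynomial $q$ has at most $J$ intervals of monotonicity. On each of them, the integral of $|q'|$ over $\{|q|\leq2\rho\}$ is at most $4\rho$. Hence this part has measure at most $8J\rho/g$. Sum over the $I$ intervals.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Alberti2026} G.~S. Alberti, D.~Poletti, S.~Sanna, and M.~Santacesaria, ``Analytic inverse problems with finitely many random measurements,'' arXiv:2608.14324, 2026.
\bibitem{Amir2023} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym, ``Neural injective functions for multisets, measures and graphs via a finite witness theorem,'' in \emph{Proc. NeurIPS}, 2023.
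\bibitem{Balan2006} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.
\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``Regularity of almost-surely injective projections in Euclidean spaces,'' arXiv:2301.11918, 2023.
\bibitem{BKM2001} V.~Bernik, D.~Kleinbock, and G.~A. Margulis, ``Khintchine-type theorems on manifolds: the convergence case for standard and multiplicative versions,'' \emph{Int. Math. Res. Not.}, 2001.
\bibitem{Chen2015} Y.~Chen, Y.~Chi, and A.~J. Goldsmith, ``Exact and stable covariance estimation from quadratic sampling via convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{Huang2026} G.~Huang and S.~Li, ``Low-rank matrix recovery via heavy-tailed quadratic sampling,'' arXiv:2607.08671, 2026.
\bibitem{Hunt1999} B.~R. Hunt and V.~Yu. Kaloshin, ``Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces,'' \emph{Nonlinearity}, vol.~12, 1999.
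\bibitem{KM1998} D.~Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, 1998.
\bibitem{Kueng2017} R.~Kueng, H.~Rauhut, and U.~Terstiege, ``Low rank matrix recovery from rank one measurements,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~42, 2017.
\bibitem{Kukavica2004} I.~Kukavica and J.~C. Robinson, ``Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem,'' \emph{Physica D}, vol.~196, 2004.
\bibitem{LLB} Y.~Li, K.~Lee, and Y.~Bresler, ``Optimal sample complexity for stable matrix recovery,'' arXiv:1602.04396, 2016.
\bibitem{Riegler2023} E.~Riegler, G.~Koliander, D.~Stotz, and H.~B\"olcskei, ``Completion of matrices with low description complexity,'' arXiv:2303.03731, 2023.
\bibitem{Riegler2015} E.~Riegler, D.~Stotz, and H.~B\"olcskei, ``Information-theoretic limits of matrix completion,'' in \emph{Proc. IEEE ISIT}, 2015.
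\bibitem{Tauboeck2015} E.~Riegler and G.~Taub\"ock, ``Almost lossless analog compression without phase information,'' arXiv:1504.03024, 2015.
\bibitem{Rong2021} Y.~Rong, Y.~Wang, and Z.~Xu, ``Almost everywhere injectivity conditions for the matrix recovery problem,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~50, 2021.
\bibitem{Sontag2002} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{YC2004} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
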